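\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Formula for the Shapley Value of Correlated Predictors\\ and its Predictive and Causal Implications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shapley values are widely used to rank the variables of a predictive model. Examples show that this ranking can disagree with the Markov boundary of the target. They do not show when this happens, how often, or at what cost. We answer these questions for the explained variance of linear regression. Our main theorem expresses the Shapley values as an integral of squared ridge regression coefficients, redistributed by an explicit kernel. It applies to well-conditioned variables whose dependence is spread over many pairs, and its total error does not depend on the number $n$ of variables. From it we derive a phase transition. Under a randomly rotated covariance, the Shapley ranking puts $k$ equally strong direct causes first if $k$ is below an explicit constant times $n/\log n$, and fails above this threshold. We also prove, for every covariance with condition number $\kappa$, that deleting variables which hold a share $s$ of the Shapley value costs at most a share $17\kappa^2s\log^2(4/s)$ of the explained variance. The squared logarithm is necessary.
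\end{abstract}

\noindent\textbf{Keywords:} Shapley Value, Markov Boundary, Causal Bayesian Networks, Ridge Regression, Feature Selection

\section{Introduction}

The Shapley value is a standard tool for dividing the performance of a predictive model among its variables. In linear regression it is known as the LMG measure \citep{lmg}, and in machine learning it underlies SHAP \citep{shap} and SAGE \citep{sage}. The resulting ranking is often used to select features or to suggest causes. \citet{ma} examined this practice with Bayesian networks. They showed by example that a redundant variable can outrank the whole Markov boundary of the target, even in a linear Gaussian network scored by $R^2$. They ended with three questions. Under what general conditions do Shapley values and causal structure come apart? How common is this? How does selection by Shapley value compare with other methods?

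Later work has added counterexamples and proposed other scores \citep{fryer,verdinelli,minshap}. A quantitative theory has been harder to obtain, because the Shapley value of dependent variables is an average over exponentially many regressions. Explicit expressions are known for small or highly structured examples \citep{owenprieur}, and block-diagonal covariances reduce to their blocks \citep{broto}. Otherwise the value is estimated by sampling \citep{bell} or replaced by a heuristic such as relative weights \citep{johnson}. Sampling evaluates a given instance, but does not tell us how the answer depends on the model.

In this paper we find a formula for the Shapley value of many correlated variables, and we address the three questions for the explained variance of linear regression.
\begin{itemize}
\item \emph{Conditions.} Up to a dimension-free error, the Shapley values are determined by one path of ridge regressions (Theorem~\ref{main}). The error is small when the condition number is bounded and each pair of variables is weakly dependent along the path. The joint dependence may be strong. The formula extends to local explanations and to nonlinear single-index models (Corollary~\ref{other}).
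\item \emph{Prevalence.} The hypothesis holds in natural random networks (Theorem~\ref{typical}). Under a randomly rotated covariance, recovery of the Markov boundary has a sharp threshold. We compute it for the Shapley value, the Banzhaf value and marginal correlation together (Theorem~\ref{threshold}).
\item \emph{Cost.} A bounded condition number alone makes it safe to delete variables of small total Shapley value. We determine the optimal form of this guarantee (Theorems~\ref{delete} and~\ref{sharp}).
\end{itemize}

Several of our ideas have precedents. Averaging over random feature subsets is known to act like a ridge penalty. This holds exactly for determinantal sampling \citep{mutny}, and asymptotically for Gaussian data \citep{lejeune20}. \citet{lejeune24} give first- and second-order asymptotic equivalences for random sketches. Our choice of penalty is the coherent potential approximation of solid state physics \citep{soven}, and our kernel corresponds to the vertex correction of \citet{velicky}. Expansions over self-avoiding walks go back to \citet{feenberg}. What we add is a non-asymptotic estimate for a fixed covariance and independently sampled coalitions, strong enough to control all Shapley values at once. Phase diagrams for marginal screening appear in \citet{genovese}. The closest deletion guarantee we know is that of \citet{discard}. It concerns one feature and interventional SHAP under the product of the marginals, allows arbitrary bounded models, and loses a factor $n^2$.

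Section 2 fixes notation. Section 3 proves the formula and its consequences. Section 4 summarizes the findings and their limits. Background facts are collected in Appendices A through C.

\section{Notations and Definitions}

Let $\bV=\{V_1,\dots,V_n\}$ be centered variables and let $T$ be the target. Bold letters denote sets of variables, which we identify with sets of indices. We write $\bS+i$ and $\bS-i$ for $\bS\cup\{i\}$ and $\bS\setminus\{i\}$. Let $\Sigma$ be the covariance matrix of $\bV$, let $c=\mathrm{Cov}(\bV,T)\neq0$, and let $\beta=\Sigma^{-1}c$. Throughout we assume
\[
I\preceq\Sigma\preceq\kappa I .
\]
For a nondegenerate joint Gaussian distribution, the Markov boundary $MB(T)$ is the support of $\beta$. Gaussianity is assumed only where we say so.

For vectors, $|x|$ is the Euclidean norm, $|x|_1$ and $|x|_\infty$ are the $\ell_1$ and maximum norms, and $x\circ y$ is the entrywise product. For random vectors, $\|x\|_2=(\E|x|^2)^{1/2}$. For matrices, $\|\cdot\|$ is the operator norm. The letter $C$ denotes absolute constants, and $C_\kappa$ denotes constants that depend only on $\kappa$. We always write $q=1-p$.

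\begin{definition}
Regression game. The value of a coalition $\bS$ is the variance that it explains, $m(\bS)=c_{\bS}^\top\Sigma_{\bS\bS}^{-1}c_{\bS}$, with $m(\emptyset)=0$.
\end{definition}

This is $R^2$ multiplied by the variance of $T$, and it is unchanged by rescaling individual variables. Let $\beta^{\bS}$ be the coefficients of the regression of $T$ on $\bS$, padded with zeros. Let $r^{\bS}=c-\Sigma\beta^{\bS}$, which vanishes on $\bS$. Let $\sigma_i(\bS)^2$ be the residual variance of $V_i$ regressed on $\bS-i$. Each Shapley summand is a square (Appendix A):
\begin{equation}\label{summand}
m(\bS+i)-m(\bS-i)=g_i(\bS)^2,\qquad
g_i(\bS):=\sigma_i(\bS)\,\beta_i^{\bS+i}=r_i^{\bS-i}/\sigma_i(\bS).
\end{equation}

\begin{definition}
Shapley value, in the integral form of \citet{owen}. Let $\bS_p$ contain each variable independently with probability $p$. Then
\[
\phi_i=\int_0^1\psi_i(p)\,dp,\qquad \psi_i(p)=\E\,g_i(\bS_p)^2 .
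\]
\end{definition}

These values are nonnegative and sum to $m(\bV)$.

\begin{definition}
Ridge path. A ridge path is a measurable family of diagonal matrices $\Delta=\Delta(p)$, $0\le p\le1$, with $I\preceq\Delta\preceq\kappa I$. For each $p$ put $\tilde\Sigma=\Delta^{-1/2}\Sigma\Delta^{-1/2}$ and
\[
M=p\tilde\Sigma+qI,\qquad b=M^{-1}\Delta^{-1/2}c,\qquad
\Gamma=(\tilde\Sigma-I)M^{-1},\qquad K=pq\,\Gamma\circ\Gamma .
\]
The path is \emph{$\eps$-incoherent} if $|\Gamma_{ij}(p)|\le\eps$ for all $i,j,p$. It is \emph{calibrated} if $\Gamma_{ii}(p)=0$ for all $i,p$.
\end{definition}

Directly from the definition,
\begin{equation}\label{ident}
I-p\Gamma=M^{-1},\qquad I+q\Gamma=\tilde\Sigma M^{-1},\qquad b=(I+q\Gamma)\Delta^{1/2}\beta .
\end{equation}
For $p>0$ we also have $b=p^{-1}\Delta^{1/2}(\Sigma+\frac qp\Delta)^{-1}c$. So $b(p)$ is a rescaled vector of ridge coefficients, with penalty matrix $\frac qp\Delta$.

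Every $\Sigma$ has exactly one calibrated path, which can be found by convex minimization (Appendix B). Along it, $\Gamma_{ij}(0)$ is the correlation of $V_i$ and $V_j$ for $i\ne j$, and $\Gamma_{ij}(1)$ is their partial correlation given all other variables. Incoherence asks that these numbers, and the ones interpolating between them, be small. It places no condition on $T$.

\section{Shapley Value, Ridge Regression, Causation, and Prediction}

We first relate the Shapley summands to ridge coefficients. We then study the Shapley ranking in random networks, and finally the effect of deleting variables.

\subsection{Shapley Value Summands and Ridge Coefficients}

\begin{theorem}\label{main}
Scale $T$ so that $m(\bV)=1$. Take an $\eps$-incoherent ridge path with $0<\eps<1/(4\kappa^2)$, and define
\[
\hat\psi(p)=\big(I-K(p)\big)^{-1}\big(b(p)\circ b(p)\big),\qquad
\hat\phi=\int_0^1\hat\psi(p)\,dp .
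\]
Then, for every $p\in[0,1]$,
\begin{equation}\label{pointwise}
|\psi(p)-\hat\psi(p)|_1\le C\kappa^7\eps,\qquad
\max_i\|g_i(\bS_p)-b_i(p)\|_2\le C\kappa^6\eps .
\end{equation}
Consequently,
\begin{equation}\label{integrated}
\sum_{i=1}^n|\phi_i-\hat\phi_i|\le C\kappa^7\eps,\qquad
\max_i\Big|\sqrt{\phi_i}-\Big(\int_0^1b_i(p)^2dp\Big)^{1/2}\Big|\le C\kappa^6\eps .
\end{equation}
\end{theorem}

The formula gives each variable its squared ridge coefficient. The series $I+K+K^2+\cdots$ then passes further credit along dependent pairs. On the calibrated path, $\hat\phi$ is nonnegative and sums exactly to $m(\bV)$ (Appendix B).

For the proof, we write the normal equations of a random coalition as a linear system with a centered random diagonal. We solve this system approximately, by a sum over walks that never revisit a variable. A revisit involves only a small principal submatrix of $\Gamma$, so its cost does not depend on $n$. The next lemma carries this out.

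\begin{lemma}\label{walk}
Let $\kappa\ge1$ and $0<\eta\le1/(8\kappa^2)$. Let $A$ be a symmetric matrix with $|A_{ij}|\le\eta$ and $\|A\|^2\le\kappa/4$, such that every column sum of $K=A\circ A$ is at most $1-1/(2\kappa)$. Let $\chi_1,\dots,\chi_n$ be independent with mean $0$ and variance $1$, and let $X=\diag(\chi_i)$. For every $b\in\mathbb R^n$ there is a random vector $u$, with $u_i$ a function of $(\chi_j)_{j\neq i}$, such that
\begin{enumerate}
\item[(i)] $\|u+AXu-b\|_2\le C\kappa^{7/2}\eta|b|$;
\item[(ii)] $|\E(u\circ u)-(I-K)^{-1}(b\circ b)|_1\le C\kappa^{9/2}\eta|b|^2$;
\item[(iii)] $\|u\|_2\le2\sqrt\kappa\,|b|$, \ $\max_i\|u_i-b_i\|_2\le C\kappa\eta|b|$, \ and \ $\|b^\top Xu\|_2\le C\kappa|b|_\infty|b|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} We define deterministic vectors by induction on $|\bW|$, starting from $u^\emptyset=b$. For nonempty $\bW$, let $v^{\bW}_i=u^{\bW-i}_i$ for $i\in\bW$, and $v^{\bW}_i=0$ otherwise. Split
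\[
-Av^{\bW}=u^{\bW}+e^{\bW},
\]
where $e^{\bW}$ is supported on $\bW$ and $u^{\bW}$ on its complement. Since $v^{\bW}$ is supported on $\bW$,
\begin{equation}\label{local}
|e^{\bW}|\le\min\big(|\bW|\eta,\|A\|\big)\,|v^{\bW}|,\qquad
(u^{\bW}_i)^2\le|\bW|\,\eta^2|v^{\bW}|^2 .
\end{equation}
The products $\chi_{\bW}=\prod_{i\in\bW}\chi_i$ are orthonormal. Put
\[
N=\lfloor(8\kappa^2\eta)^{-2/3}\rfloor\ge1,\qquad u=\sum_{|\bW|<N}u^{\bW}\chi_{\bW}.
\]
As $u^{\bW}_i=0$ for $i\in\bW$, the coordinate $u_i$ does not involve $\chi_i$, and $Xu=\sum_{1\le|\bW|\le N}v^{\bW}\chi_{\bW}$. Hence
\begin{equation}\label{residual}
b-u-AXu=\sum_{|\bW|=N}u^{\bW}\chi_{\bW}+\sum_{1\le|\bW|\le N}e^{\bW}\chi_{\bW}.
\end{equation}

\emph{A recursion for the second moments.} For $r\geq0$ let
\[
E_r=\sum_{|\bW|=r}u^{\bW}\circ u^{\bW}=\sum_{|\bW|=r+1}v^{\bW}\circ v^{\bW},\qquad a_r^2=|E_r|_1,
\]
and let $a_{-1}=0$. We claim that
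\begin{equation}\label{recursion}
|E_{r+1}-KE_r|_1\le\kappa(r+1)^{3/2}\eta\,\max(a_{r-1}^2,a_r^2).
\end{equation}
Let $J$ be a diagonal matrix of signs and let $B=AJA$. Then $\|B\|\le\kappa/4$ and $B_{jj}=\sum_iJ_{ii}K_{ij}$. Expanding $(v^{\bW})^\top Bv^{\bW}=(Av^{\bW})^\top J(Av^{\bW})$ on both sides and summing gives
\begin{equation}\label{dual}
\sum_iJ_{ii}(E_{r+1}-KE_r)_i
=\sum_{|\bW|=r+1}\ \sum_{\substack{i,j\in\bW\\ i\ne j}}B_{ij}v^{\bW}_iv^{\bW}_j
-\sum_{|\bW|=r+1}(e^{\bW})^\top Je^{\bW}.
\end{equation}
By \eqref{local}, the last sum is at most $(r+1)\eta\|A\|a_r^2$ in absolute value. The first sum is empty for $r=0$. For $r\ge1$ we apply the Cauchy--Schwarz inequality to the factors $B_{ij}v_i^{\bW}$ and $v_j^{\bW}$. The squares of the second factor sum to $ra_r^2$. With $\bU=\bW-i$, the squares of the first factor sum to
\[
\sum_{|\bU|=r}\ \sum_{j\in\bU}\ \sum_{i\notin\bU}B_{ij}^2(u^{\bU}_i)^2
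\le\sum_{|\bU|=r}r\|B\|^2\cdot r\eta^2|v^{\bU}|^2=r^2\eta^2\|B\|^2a_{r-1}^2 ,
\]
again by \eqref{local}. So the first sum in \eqref{dual} is at most $\frac\kappa4r^{3/2}\eta\,a_{r-1}a_r$ in absolute value. Maximizing over $J$ proves \eqref{recursion}.

\emph{Geometric decay.} Let $\theta=1-1/(4\kappa)$. We show by induction that $a_r^2\le\theta^r|b|^2$ for $r\le N$. This holds for $r=0$. If it holds up to some $r<N$, then \eqref{recursion} and the choice of $N$ give
\begin{equation}\label{step}
|E_{r+1}-KE_r|_1\le2\kappa(r+1)^{3/2}\eta\,\theta^r|b|^2\le\frac{\theta^r|b|^2}{4\kappa}.
\end{equation}
Together with $|KE_r|_1\le(1-\frac1{2\kappa})a_r^2$, this completes the induction. We also record
\[
\theta^{N/2}\le e^{-N/(8\kappa)}\le C(\kappa/N)^{3/2}\le C\kappa^{7/2}\eta,\qquad
\sum_{r\ge0}(r+1)^t\theta^r\le C\kappa^{t+1}\quad(0\le t\le2).
\]

\emph{Conclusion.} By \eqref{local}, the squared norm of \eqref{residual} is at most $a_N^2+\eta^2\sum_{r<N}(r+1)^2a_r^2$. This gives (i). Next, $\E(u\circ u)=\sum_{r<N}E_r$, so
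\[
(I-K)\E(u\circ u)-b\circ b=\sum_{r<N}(E_{r+1}-KE_r)-E_N .
\]
By \eqref{step}, the right side has $\ell_1$ norm at most $C\kappa^{7/2}\eta|b|^2$. The matrix $(I-K)^{-1}$ has norm at most $2\kappa$ on $\ell_1$, which gives (ii). Finally, the squares of the three quantities in (iii) are at most
\[
\sum_{r<N}a_r^2,\qquad \eta^2\sum_{1\le r<N}ra_{r-1}^2,\qquad |b|_\infty^2\sum_{r<N}(r+1)a_r^2 .
\]
The second bound uses \eqref{local}, and the third uses $(b^\top v^{\bW})^2\le|\bW|\,|b|_\infty^2|v^{\bW}|^2$. Summing the series proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $p$ and $\Delta=\Delta(p)$. We may assume $0<p<1$, since for fixed $\Delta$ all quantities are continuous in $p$. Replace $V_i$ by $\Delta_{ii}^{-1/2}V_i$, which changes neither $m$ nor $g$. In the new units $\Sigma=\tilde\Sigma$ has its spectrum in $[1/\kappa,\kappa]$, and $b=M^{-1}c$.

\emph{Applying the lemma.} Put $A=\sqrt{pq}\,\Gamma$ and $\eta=\sqrt{pq}\,\eps$. For $x\in[1/\kappa,\kappa]$ we have
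\[
\frac{\sqrt{pq}\,|x-1|}{px+q}\le\frac{|x-1|}{2\sqrt x}\le\frac{\sqrt\kappa}2,\qquad
\frac1\kappa\le\frac{x}{(px+q)^2}\le\kappa .
\]
Hence $\|A\|^2\le\kappa/4$ and $|b|^2\le\kappa\,c^\top\Sigma^{-1}c=\kappa$. Multiplying the first two identities in \eqref{ident} gives $A^2=I+(q-p)\Gamma-\Sigma M^{-2}$. So the $i$th column sum of $K$ is
\begin{equation}\label{column}
(A^2)_{ii}\le1+|\Gamma_{ii}|-1/\kappa ,
\end{equation}
which is at most $1-1/(2\kappa)$. Write $\bS=\bS_p$, let $\pi_i$ be the indicator of $i\in\bS$, and let $\Pi=\diag(\pi_i)$. Let $u$ be given by Lemma~\ref{walk} with $\chi_i=(\pi_i-p)/\sqrt{pq}$.

\emph{Comparison with the regression on $\bS$.} Define $z=\beta^{\bS}+r^{\bS}$ and
\[
L=\Sigma\Pi+I-\Pi=M(I+AX).
\]
Then $Lz=c=Mb$. The matrix $L$ is block triangular, and the nonzero blocks of its inverse are $\Sigma_{\bS\bS}^{-1}$, $-\Sigma_{\bS^c\bS}\Sigma_{\bS\bS}^{-1}$ and $I$. Each has norm at most $\kappa$. For the second one, use $\Sigma_{\bS^c\bS}\Sigma_{\bS\bS}^{-1}\Sigma_{\bS\bS^c}\preceq\Sigma_{\bS^c\bS^c}$. Thus $\|L^{-1}M\|\le3\kappa^2$ for every $\bS$, and part (i) of the lemma yields
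\begin{equation}\label{zu}
\|z-u\|_2\le C\kappa^6\sqrt{pq}\,\eps .
\end{equation}

\emph{Passing to the summands.} By \eqref{summand}, $z_i=g_i/\sigma_i$ when $\pi_i=1$, and $z_i=\sigma_ig_i$ when $\pi_i=0$. The number $g_i$ lies between these two values. None of $g_i$, $\sigma_i$, $u_i$ depends on $\pi_i$. Therefore
\[
\E(z_i-u_i)^2=p\,\E(g_i/\sigma_i-u_i)^2+q\,\E(\sigma_ig_i-u_i)^2\ge pq\,\E(g_i-u_i)^2 ,
\]
and so $\|g-u\|_2\le C\kappa^6\eps$. With part (iii), this proves the second bound in \eqref{pointwise}.

For the first bound, note that $|\beta^{\bS}|^2\le\kappa m(\bS)$ and $|r^{\bS}|^2=|\Sigma(\beta-\beta^{\bS})|^2\le\kappa(1-m(\bS))$. So $|z|^2\le\kappa$. Since $g_i^2\le\kappa z_i^2$, we get
\begin{equation}\label{gbound}
|g(\bS)|\le\kappa\quad\text{for every }\bS .
\end{equation}
It follows that $|\psi(p)-\E(u\circ u)|_1\le\|g-u\|_2(\|g\|_2+\|u\|_2)\le C\kappa^7\eps$. Part (ii) completes the proof of \eqref{pointwise}. Integration over $p$ and the triangle inequality give \eqref{integrated}.
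\end{proof}

Theorem~\ref{main} gives a criterion for the ranking. By \eqref{ident}, $\sqrt{\phi_i}$ equals, up to $C\kappa^6\eps$, the $L^2[0,1]$ norm of
\[
p\ \longmapsto\ \Delta_{ii}(p)^{1/2}\beta_i+(1-p)\sum_{j:\,\beta_j\ne0}\Gamma_{ij}(p)\,\Delta_{jj}(p)^{1/2}\beta_j .
\]
The first term is the variable's own effect, and the second is borrowed from the Markov boundary. Up to this error, a redundant variable outranks a boundary member exactly when its borrowed term has larger norm than the member's two terms combined.

The formula carries over to two other games. Suppose that $\bV$ is Gaussian. Conditional SHAP explains the prediction $\beta^\top x$ by the game $\E[\beta^\top\bV\mid\bV_{\bS}=x_{\bS}]=x_{\bS}^\top\Sigma_{\bS\bS}^{-1}c_{\bS}$ \citep{aas}. Next, suppose that an outcome depends on $\bV$ only through $\beta^\top\bV$, as in logistic regression. Given $\bV_{\bS}$, this index is Gaussian with variance $m(\bV)-m(\bS)$ and with a mean distributed as $\mathcal N(0,m(\bS))$. So the best attainable performance under any loss has the form $\Psi(m(\bS))$.

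\begin{corollary}\label{other}
Assume the hypotheses of Theorem~\ref{main}.
\begin{enumerate}
\item[(a)] Let $b^x=M^{-1}\Delta^{-1/2}x$. The Shapley vector of the game $x_{\bS}^\top\Sigma_{\bS\bS}^{-1}c_{\bS}$ is within $\ell_1$ distance $C\kappa^7\eps\,(x^\top\Sigma^{-1}x)^{1/2}$ of $\int_0^1(I-K)^{-1}(b^x\circ b)\,dp$.
\item[(b)] Let $\Psi(0)=0$ and $|\Psi'|,|\Psi''|\le1$ on $[0,1]$. Put $F(p)=p\,c^\top(p\Sigma+q\Delta)^{-1}c$ and $\ell=\sup_p|b(p)|_\infty$. The Shapley vector of the game $\Psi(m(\bS))$ is within $\ell_1$ distance $C\kappa^9(\eps+\ell)$ of $\int_0^1\Psi'(F(p))\,\hat\psi(p)\,dp$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Scale $x$ so that $x^\top\Sigma^{-1}x=1$. Both $\phi$ and $\hat\phi$ are quadratic in $c$. Apply the theorem to $c+x$ and $c-x$, and subtract.

(b) We use the notation and units of the preceding proof. By \eqref{ident},
\[
m(\bS)=c^\top\Pi z=F+\sqrt{pq}\;b^\top Xu+p\,c^\top(u+AXu-b)+c^\top\Pi(z-u).
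\]
Since $|c|\le\sqrt\kappa$, Lemma~\ref{walk} and \eqref{zu} give $\|m(\bS)-F\|_2\le C\kappa^7\sqrt{pq}\,(\eps+\ell)$. The $i$th summand of the new game differs from $\Psi'(F)g_i^2$ by at most $g_i^2\max_\pm|m(\bS\pm i)-F|$. Averaging over $\pi_i$ as before, the expectation of this difference is at most $(pq)^{-1}\E[g_i^2|m(\bS)-F|]$. By \eqref{gbound}, the sum over $i$ is at most $C\kappa^9(\eps+\ell)/\sqrt{pq}$. This is integrable in $p$, and \eqref{pointwise} finishes the proof.
\end{proof}

\subsection{Shapley Value of Variables in a Random Bayesian Network}

We consider two random models for Gaussian variables $\bV$.
\begin{itemize}
\item \emph{Random weights.} Fix any directed acyclic graph on $\bV$, with largest degree $d\geq1$. Let $\bV=B\bV+\xi$, where $\xi\sim\mathcal N(0,\frac94I)$ and $B$ holds the edge weights. Draw the weights independently from $\mathcal N(0,1/(25d))$, and condition on $\|B\|\le1/2$. Here we can take $\kappa=9$.
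\item \emph{Random rotation.} Let $\Sigma=O\Lambda O^\top$, where $O$ is a uniformly random orthogonal matrix and $\Lambda$ is a fixed diagonal matrix with entries in $[1,\kappa]$. Here we set $d=n$.
\end{itemize}
The next theorem shows that Theorem~\ref{main} applies to both models, with vanishing error, whenever $d/\log n\to\infty$.

\begin{theorem}\label{typical}
In both models there is a nonrandom ridge path that is $C_\kappa\sqrt{(\log n)/d}$-incoherent with probability at least $1-1/n$. In the random rotation model it has the form $\Delta(p)=\delta_n(p)I$.
\end{theorem}

\begin{proof}
Divide $[0,1]$ into $n$ equal intervals. At each midpoint choose $\Delta$ so that $\E\,\Gamma_{ii}=0$ for all $i$ (Lemma~\ref{calibrate}), and use this $\Delta$ on the whole interval. In the rotation model, the scalar matrix for which $\tr\Gamma=0$ has this property.

For any diagonal matrix of signs $J$, the matrix $J\Sigma J$ has the same law as $\Sigma$. This substitution turns $\Gamma$ into $J\Gamma J$, so the off-diagonal entries of $\Gamma$ have mean zero as well. For two covariances and the same $\Delta$ and $p$,
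\[
\Gamma-\Gamma'=M^{-1}(\tilde\Sigma-\tilde\Sigma')M'^{-1}.
\]
So each entry of $\Gamma$ is a $C_\kappa$-Lipschitz function of $B$, or of $O$. We may take $O\in SO(n)$ without changing the law of $\Sigma$. Concentration (Appendix C) and a union bound over $n^3$ entries prove the claim at the midpoints. Within an interval, $\partial_p\Gamma=-\Gamma^2$ has norm at most $\kappa^2$, so the entries move by at most $\kappa^2/n$.
\end{proof}

We now take the rotation model with $\kappa$ fixed and $n\to\infty$. Assume that the empirical distribution of the entries of $\Lambda$ converges weakly to a law $\mu$ that is not a point mass. Let
\[
T=\beta^\top\bV+\text{independent Gaussian noise},
\]
where the fixed vector $\beta$ has $k$ nonzero entries, each equal to $\pm k^{-1/2}$, and $1\le k\le n/2$. Then $MB(T)$ consists of the $k$ direct causes of $T$.

To compare methods, let $\nu$ be a probability measure on $[0,1]$ and put $\phi_i^\nu=\int\psi_i\,d\nu$. Lebesgue measure gives the Shapley value. A point mass at $1/2$ gives the Banzhaf value, and a point mass at $0$ ranks by absolute correlation with $T$. A point mass at $1$ gives the leave-one-out score, which is positive exactly on $MB(T)$. We exclude this last case.

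Let $\delta(p)\in[1,\kappa]$ be the unique number for which
\[
\gamma_p(x)=\frac{x-\delta(p)}{px+q\delta(p)}\qquad\text{satisfies}\qquad\int\gamma_p\,d\mu=0 .
\]
Uniqueness holds because the fraction is strictly decreasing in $\delta$. Define the nonzero operator
\[
\cR:L^2(\mu)\to L^2(\nu),\qquad(\cR f)(p)=q\sqrt{\delta(p)}\int\gamma_pf\,d\mu .
\]
Let $\tau_\nu>0$ be the solution of
\begin{equation}\label{tau}
\inf_{\|f\|\le1}\big\|\sqrt\delta+\tau\cR f\big\|_{L^2(\nu)}=\tau\|\cR\| .
\end{equation}
There is exactly one solution, since the left side is continuous, nonincreasing in $\tau$, and positive at $0$.

\begin{theorem}\label{threshold}
Let $k^*=\tau_\nu^2\,n/(2\log n)$. The following hold with probability tending to one.
\begin{enumerate}
\item[(a)] If $\limsup k/k^*<1$, every member of $MB(T)$ has a larger score $\phi^\nu$ than every other variable.
\item[(b)] If $\liminf k/k^*>1$, some variable outside $MB(T)$ has a larger score than some member.
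\end{enumerate}
\end{theorem}

\begin{proof}
Put $\omega=\sqrt{n/(2\log n)}$. Passing to subsequences, we may assume that $\omega/\sqrt k\to\alpha\in[0,\infty]$. If $\alpha<\infty$, then $k$ is at least a constant times $n/\log n$. We use the path $\delta_n(p)I$ of Theorem~\ref{typical}. By continuity and strict monotonicity of the defining equation, $\delta_n(p)\to\delta(p)$ for each $p$. Norms of functions of $p$ are taken in $L^2(\nu)$, and limits of random quantities are in probability.

\emph{Step 1: replacing scores by ridge coefficients.} Both $g_i$ and $b_i$ are linear in $\beta$. Hence
\[
\big(\sqrt{\phi_i^\nu}-\|b_i\|\big)^2\le\int\E\big(g_i(\bS_p)-b_i(p)\big)^2d\nu(p)=\beta^\top Q_i\beta,
\]
where $Q_i$ is a positive semidefinite matrix that depends only on $\Sigma$. Theorem~\ref{main} holds for all $\beta$ simultaneously. So $\max_i\|Q_i\|\le C_\kappa(\log n)/n$ on the event of Theorem~\ref{typical}, and there
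\[
\mathcal E:=\omega\max_i\big|\sqrt{\phi_i^\nu}-\|b_i\|\big|\le C_\kappa .
\]

We claim that $\mathcal E\to0$ if $\alpha<\infty$. The law of $\Sigma$ is invariant under signed permutations. For this claim we may therefore give $\beta$ a uniformly random support and random signs, and condition on a $\Sigma$ in the event above. We have $g_i^2\le m(\bV)\le\kappa|\beta|^2$ and $b_i^2\le\kappa m(\bV)$. So the linear form $g_i-b_i$ has norm at most $2\kappa$, which gives
\[
\tr Q_i\le4\kappa^2,\qquad \tr Q_i^2\le C_\kappa(\log n)/n .
\]
Fix $\zeta>0$. The off-diagonal part of $\beta^\top Q_i\beta$ has second moment at most $2\tr Q_i^2/n^2$. It therefore exceeds $\zeta(\log n)/n$ with probability at most $C_\kappa/(\zeta^2n\log n)$. The diagonal part is the average of $k$ numbers sampled without replacement from a list in $[0,C_\kappa(\log n)/n]$, and its mean is at most $4\kappa^2/n$. By Hoeffding's inequality, it exceeds its mean by $\zeta(\log n)/n$ with probability at most $e^{-\zeta^2k/C_\kappa}$. A union bound over $i$ proves the claim.

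\emph{Step 2: the law of the ridge coefficients.} Now let $\beta$ be fixed again. By sign symmetry we may take its entries to be nonnegative. Put $w=O^\top\beta$ and
\[
h_{n,p}(x)=\frac{\sqrt{\delta_n(p)}\;x}{px+q\delta_n(p)},\qquad\text{so that}\qquad b(p)=O\,h_{n,p}(\Lambda)\,w .
\]
Write $O^\top e_i=\beta_iw+y_i$ with $y_i\perp w$, where $e_i$ is the $i$th coordinate vector. Then
\begin{equation}\label{decomp}
b_i=\beta_ia_n+\cR_ny_i,\qquad a_n(p)=w^\top h_{n,p}(\Lambda)w,\qquad(\cR_ny)(p)=w^\top h_{n,p}(\Lambda)y ,
\end{equation}
where $\cR_n$ acts on $w^\perp$ and has Hilbert--Schmidt norm at most $C_\kappa$.

The vector $w$ is uniform on the sphere, so the measure with mass $w_j^2$ at $\Lambda_{jj}$ converges weakly to $\mu$. For each $p$, the function $h_{n,p}$ converges uniformly on $[1,\kappa]$ to $\sqrt{\delta(p)}\,(1+q\gamma_p)$. By bounded convergence, $a_n\to\sqrt\delta$ in $L^2(\nu)$. Likewise the kernel
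\[
w^\top h_{n,p}(\Lambda)h_{n,p'}(\Lambda)w-a_n(p)a_n(p')
\]
of $\cR_n\cR_n^*$ converges in $L^2(\nu\otimes\nu)$ to the kernel of $\cR\cR^*$. An operator $\cR$ maps the closed unit ball onto the same set as $(\cR\cR^*)^{1/2}$ does, and the square root is continuous in operator norm. So the image of the unit ball under $\cR_n$ converges in Hausdorff distance to
\[
\mathcal C=\{\cR f:\|f\|\le1\}.
\]

\emph{Step 3: the extreme coefficients.} Condition on $w$. Then $O$ restricts to a uniformly random isometry from $w^\perp$ onto $\beta^\perp$. In particular, each $y_i$ is uniform on a sphere of radius at most $1$ in $w^\perp$. For a fixed integer $l\ge0$, let $P_l$ project onto the first $l$ right singular vectors of $\cR_n$. The Hilbert--Schmidt bound gives $\|\cR_n(I-P_l)\|\le C_\kappa/\sqrt{l+1}$ and $\E\|\cR_n(I-P_l)y_i\|\le C_\kappa/\sqrt n$. By concentration on the sphere and a union bound,
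\begin{equation}\label{tail}
\omega\max_i\|\cR_n(I-P_l)y_i\|\le C_\kappa/\sqrt{l+1}
\end{equation}
with probability tending to one.

If $\alpha=\infty$, take $l=0$. By Step 1 and \eqref{decomp}, $\omega\sqrt{\phi_i^\nu}$ is uniformly bounded outside $MB(T)$ and tends uniformly to infinity on $MB(T)$. This settles that case.

Suppose that $\alpha<\infty$. In the singular basis, the vectors $P_ly_i$ are the rows of a uniformly random orthonormal $l$-frame in $\beta^\perp$. Such a frame can be generated as $Z'(Z'^\top Z')^{-1/2}$, where $Z'=(I-\beta\beta^\top)Z$ and $Z$ is an $n\times l$ standard Gaussian matrix. Now $Z'^\top Z'/n\to I$, and $\beta^\top Z$ is bounded in probability. Hence $\omega P_ly_i$ differs from the scaled row $Z_i/\sqrt{2\log n}$ by $o(1)$, uniformly in $i$.

Over any fixed set of $n^{1-o(1)}$ indices, these scaled rows converge in Hausdorff distance to the unit ball of $\mathbb R^l$. Indeed, their largest norm is at most $1+o(1)$. Also, each row falls in a fixed neighborhood of a point $x$ with $|x|<1$ with probability at least $n^{-|x|^2-o(1)}$, independently of the others. Both $MB(T)$ and its complement have $n^{1-o(1)}$ elements.

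Let $n\to\infty$ and then $l\to\infty$. By \eqref{decomp} and \eqref{tail}, the set $\{\omega b_i:i\in MB(T)\}$ converges to $\alpha\sqrt\delta+\mathcal C$, and the set $\{\omega b_i:i\notin MB(T)\}$ converges to $\mathcal C$. With Step 1 we obtain
\[
\omega\min_{i\in MB(T)}\sqrt{\phi_i^\nu}\to\inf_{\|f\|\le1}\|\alpha\sqrt\delta+\cR f\|,\qquad
\omega\max_{i\notin MB(T)}\sqrt{\phi_i^\nu}\to\|\cR\| .
\]
By \eqref{tau}, the first limit is the larger one if $\alpha>1/\tau_\nu$, and the smaller one if $\alpha<1/\tau_\nu$. Since $k/k^*\to(\alpha\tau_\nu)^{-2}$, the theorem follows.
\end{proof}

Thus failure is typical as soon as a fixed fraction of the variables are direct causes, however small that fraction is. It occurs for exact population values, so more data will not remove it.

The theorem also compares methods. Let $v$ be the standard deviation of $\mu$ divided by its mean. For marginal correlation, \eqref{tau} reads $1-\tau v=\tau v$, so $\tau_\nu=1/(2v)$. For the Shapley value, consider $\kappa\to1$. The function $\gamma_p$ has mean zero and derivative $1+O(\kappa-1)$, so $\mathcal C/v$ tends to the segment $\{t(1-p):|t|\le1\}$. With $G=\tau v$, equation \eqref{tau} becomes $1-G+G^2/3=G^2/3$. Hence $\tau_\nu\sim1/v$. In this limit the Shapley ranking tolerates four times as many direct causes as marginal correlation.

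\subsection{Shapley Value of Variables: Implications for Prediction and Feature Selection}

A ranking that misplaces some variables may still be useful for screening. The next theorem needs no incoherence, randomness or faithfulness.

\begin{theorem}\label{delete}
Let $\bU$ be any set of variables, and let $s=\sum_{i\in\bU}\phi_i/m(\bV)$. Then
\[
\frac{m(\bV)-m(\bV\setminus\bU)}{m(\bV)}\le17\kappa^2s\log^2(4/s),
\]
where the right side is read as $0$ if $s=0$. Moreover, if $\beta_i\ne0$ and $k_i=|\beta|^2/\beta_i^2$, then at most $C\kappa^2k_i\log^2(2\kappa k_i)$ variables have Shapley value at least $\phi_i$.
\end{theorem}

The proof averages a low-degree approximation to obtain a polynomial in one variable, as in the polynomial method of \citet{nisan}.

\begin{proof}
Scale $T$ so that $m(\bV)=1$. Let $f(p)$ be the restriction of $\E\beta^{\bS_p}$ to $\bU$, so that $f(1)=\beta_{\bU}$. Since $\sigma_i\ge1$, equation \eqref{summand} gives $|\beta_i^{\bS}|\le|g_i(\bS)|$. Therefore
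\[
\int_0^1|f(p)|^2dp\le s .
\]
If $s=0$, then $\beta_{\bU}=0$ by continuity. Otherwise put $D=\lceil\frac14\sqrt\kappa\log(4/s)\rceil$. By Appendix C there is a polynomial $Q$ of degree at most $D-1$ with $|1-xQ(x)|\le\sqrt s$ on $[1,\kappa]$. As $|\beta^{\bS}|^2\le m(\bS)\le1$, the vector $Q(\Sigma_{\bS\bS})c_{\bS}$, padded with zeros, is within distance $\sqrt s$ of $\beta^{\bS}$.

This vector is a linear combination of the vectors $(\Pi\Sigma)^j\Pi c$ with $j<D$, where $\Pi$ is the diagonal indicator matrix of $\bS$. Its expectation at $\bS=\bS_p$ is therefore a polynomial in $p$ of degree at most $D$. Let $P(p)$ be the restriction of this expectation to $\bU$. Then $|P-f|\le\sqrt s$ on $[0,1]$. The endpoint inequality of Appendix C gives
\[
|\beta_{\bU}|\le|P(1)|+\sqrt s\le(D+1)\|P\|_{L^2[0,1]}+\sqrt s\le(2D+3)\sqrt s .
\]
Since $2D+3\le\frac12\sqrt\kappa\log(4/s)+5$ and $\log(4/s)\ge\log4$, we obtain
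\begin{equation}\label{coef}
|\beta_{\bU}|^2\le17\kappa s\log^2(4/s).
\end{equation}
Setting the coefficients in $\bU$ to zero increases the squared error by at most $\kappa|\beta_{\bU}|^2$, and refitting can only help. This proves the first claim.

For the second, apply \eqref{coef} to $\bU=\{i\}$ and use $|\beta|^2\ge1/\kappa$. We get $\phi_i\log^2(4/\phi_i)\ge1/(17\kappa^2k_i)$, and hence $1/\phi_i\le C\kappa^2k_i\log^2(2\kappa k_i)$. At most $1/\phi_i$ variables can have value at least $\phi_i$.
\end{proof}

In particular, if $\kappa$ is bounded and the $k$ members of $MB(T)$ have comparable coefficients, they all appear among the first $O(k\log^2(2k))$ variables, whatever $n$ is. Marginal screening has no such guarantee, since a direct cause can be nearly uncorrelated with $T$. It needs a separate lower bound on these correlations \citep{fanlv}.

We now use Theorem~\ref{main} to show that the logarithms cannot be improved.

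\begin{theorem}\label{sharp}
There are Gaussian models with $\kappa=2$ and with $s=\phi_1/m(\bV)>0$ arbitrarily small, in which
\[
\frac{m(\bV)-m(\bV-1)}{m(\bV)}\ge\frac1C\,s\log^2(4/s).
\]
There are also Gaussian models with $\kappa=7$ and $k_1$ arbitrarily large, in which at least $k_1\log^2(2k_1)/C$ variables outside $MB(T)$ outrank the member $V_1$.
\end{theorem}

\begin{proof}
\emph{A ridge coefficient that decays quickly.} Fix a large integer $D$. With the shifted Legendre polynomials $L_l$ of Appendix C, let $P=D^{-2}\sum_{l<D}(2l+1)L_l$. Then $P(1)=1$ and $\int_0^1P^2=D^{-2}$. The absolute values of the coefficients of $P$ sum to at most $6^D$. Put $x_j=1+j/D$ for $1\le j\le D$, let $t=2/(2+\lambda)$, and define
\[
H(\lambda)=t^{1-D}P(t)\prod_{j=1}^D\frac{x_j}{x_j+\lambda}.
\]
For $\lambda\ge0$, each factor in the product is at most $t$. Hence
\[
H(0)=1,\qquad\int_0^\infty H(\lambda)^2d\lambda\le\int_0^\infty t^2P(t)^2d\lambda=\frac2{D^2}.
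\]
The function $t^{1-D}P(t)$ is a polynomial in $1+\lambda/2$ of degree less than $D$, and its absolute value at $\lambda=-x_j$ is at most $6^D$. Partial fractions give
\[
H(\lambda)=\sum_{j=1}^D\alpha_j\frac{x_j}{x_j+\lambda},\qquad
|\alpha_j|\le6^D\prod_{l\ne j}\frac{x_l}{|x_l-x_j|}\le\frac{6^D(2D)^{D-1}}{(j-1)!\,(D-j)!}\le(24e)^D .
\]

\emph{The first model.} Take the rotation model in which each $x_j$ is an eigenvalue of multiplicity $n/D$. Let $y(x_j)=D\alpha_j$ and $\beta=y(\Sigma)e_1$, and let $T$ be $\beta^\top\bV$ plus independent Gaussian noise. Then $|\beta|\le e^{CD}$ for all $n$.

As $n\to\infty$, the spectral measure of $\Sigma$ at $e_1$ converges in probability to the uniform law $\mu$ on the $x_j$. Therefore $\beta_1\to H(0)=1$, and for $p>0$,
\[
b_1(p)\to\frac{\sqrt{\delta(p)}}pH(\lambda),\qquad\lambda=\frac{q\,\delta(p)}p .
\]
The equation defining $\delta(p)$ says that $p=\int x/(x+\lambda)\,d\mu$. So $p\ge1/(1+\lambda)$ and $|dp/d\lambda|\le2/(1+\lambda)^2$. Since $\delta\le2$, bounded convergence shows that the limit of $\int_0^1b_1^2\,dp$ is at most $4\int_0^\infty H^2\le8/D^2$. By Theorems~\ref{main} and~\ref{typical}, for large $n$ there is an instance with
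\[
\phi_1\le9/D^2,\qquad\beta_1^2\ge1/2,\qquad|\beta|\le e^{CD}.
\]
Deleting $V_1$ costs at least $\beta_1^2\ge1/2$. In particular $\phi_1>0$ and $s\le18/D^2$. Also $m(\bV)\le2|\beta|^2$, so
\[
\sqrt{\phi_1}\,\log(4/s)=\sqrt{\phi_1}\,\log(4m(\bV))+\sqrt{\phi_1}\,\log(1/\phi_1)\le C .
\]
This proves the first claim.

\emph{The second model.} Let $N=\lfloor D^2|\beta|^2/20\rfloor$. Independently of the first model, add standard Gaussian variables $W_1,\dots,W_N$ and their child $V_0=N^{-1/2}\sum_jW_j+\mathcal N(0,1)$. Add $|\beta|V_0$ to $T$. The covariance has its spectrum in $[\frac{3-\sqrt5}2,\frac{3+\sqrt5}2]$, so we may take $\kappa=7$ after a common rescaling.

The game is a sum over the two independent blocks, so $\phi_1$ is unchanged. The summand of $W_j$ is $|\beta|^2/N$ when $V_0$ is absent and $0$ when it is present. Its Shapley value is thus $|\beta|^2/(2N)\ge10/D^2>\phi_1$, although $W_j\notin MB(T)$. In the enlarged model, $k_1=2|\beta|^2/\beta_1^2\le4|\beta|^2$ and $\log(2k_1)\le CD$. Hence $N\ge k_1\log^2(2k_1)/C$. Finally, $N\to\infty$ with $D$, so $k_1\to\infty$ by Theorem~\ref{delete}.
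\end{proof}

\section{Discussion and Conclusion}

We have reduced the Shapley value of many correlated variables to a path of ridge regressions, and given quantitative answers to the questions of \citet{ma} for the regression game. The main findings are these:
\begin{itemize}
\item Under incoherence, Shapley values have an explicit formula whose total error does not grow with the number of variables.
\item Under a randomly rotated covariance, recovery of the Markov boundary has a sharp threshold at $\tau_\nu^2n/(2\log n)$ direct causes. The Shapley value, the Banzhaf value and marginal correlation differ only in the constant.
\item For bounded condition number, deleting a Shapley share $s$ costs a share of order $s\log^2(1/s)$ in the worst case. A Markov boundary with $k$ comparable members lies among the first $O(k\log^2(2k))$ variables.
\end{itemize}

These results concern population values, and we have not studied estimation error. Apart from Corollary~\ref{other}, they concern linear regression. The formula does not cover networks with strong individual edges between predictors, although Theorem~\ref{delete} does. We have not optimized the powers of $\kappa$. Covariances with a few very large eigenvalues, and general nonlinear targets, remain open.

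\appendix

\section*{Appendix A: Linear Regression and Gaussian Bayesian Networks}

The value $m(\bS)$ is the squared length of the projection of the centered target onto the span of $\bS$. Thus $m(\bV)-m(\bS)=(\beta-\beta^{\bS})^\top\Sigma(\beta-\beta^{\bS})$. Adding $V_i$ to $\bS-i$ enlarges the span by the residual of $V_i$. This residual has variance $\sigma_i(\bS)^2$ and covariance $r_i^{\bS-i}$ with $T$, which gives \eqref{summand}. The number $\sigma_i(\bS)^{-2}$ is a diagonal entry of the inverse of a principal submatrix of $\Sigma$. So $\sigma_i(\bS)^2$ lies between the extreme eigenvalues of $\Sigma$.

A Markov boundary of $T$ is a minimal set given which $T$ is independent of the remaining variables. In the nondegenerate Gaussian case, a set has this independence property exactly when it contains the support of $\beta$.

Each model in Theorems~\ref{threshold} and~\ref{sharp} is a linear Gaussian Bayesian network in which $T$ has no children and has the support of $\beta$ as its parents. For a fixed graph, the unfaithful parameter values form a null set \citep[Theorem 3.2]{spirtes}. Shapley values are continuous in the parameters. So the strict inequalities in these theorems also hold for faithful networks arbitrarily close to ours.

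\section*{Appendix B: Calibrated Ridge Paths}

\begin{lemma}\label{calibrate}
Let $\Sigma$ be a possibly random matrix with $I\preceq\Sigma\preceq\kappa I$, and let $0<p<1$. There is a unique nonrandom positive diagonal matrix $\Delta$ with $\E\,\Gamma_{ii}=0$ for all $i$. It satisfies $I\preceq\Delta\preceq\kappa I$. If $\Sigma$ is nonrandom, then along the resulting path $\hat\phi$ is nonnegative and $\sum_i\hat\phi_i=m(\bV)$.
\end{lemma}

\begin{proof}
Write $\frac qp\Delta=Y=\diag(e^{x_i})$, and let
\[
\Phi(x)=\E\log\det(\Sigma+Y)-q\sum_ix_i .
\]
The determinant equals $\sum_{\bU}\exp(\sum_{i\in\bU}x_i)\det\Sigma_{\bU^c\bU^c}$, and all its coefficients are at least $1$. Hence $\Phi$ is strictly convex and tends to infinity as $|x|\to\infty$. Let $G=Y^{1/2}(\Sigma+Y)^{-1}Y^{1/2}=q(I-p\Gamma)$. Then $\partial_i\Phi=\E G_{ii}-q=-pq\,\E\,\Gamma_{ii}$. So the unique minimizer gives the required $\Delta$. Its bounds follow from $Y_{ii}/(\kappa+Y_{ii})\le G_{ii}\le Y_{ii}/(1+Y_{ii})$.

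Let $\Sigma$ be nonrandom. By \eqref{column}, the column sums of $K$ are at most $1-1/\kappa$. So $(I-K)^{-1}$ exists and has nonnegative entries. The Hessian of $\Phi$ at its minimizer is $\diag(G_{ii})-G\circ G=pq(I-K)$. Differentiating the equation $\nabla\Phi=0$ in $p$ gives $pq(I-K)x'(p)=-\mathbf 1$. The function $F=c^\top(\Sigma+Y)^{-1}c$ satisfies $\partial F/\partial x_i=-pq\,b_i^2$. Therefore $dF/dp=\sum_i\hat\psi_i(p)$. As $p$ goes from $0$ to $1$, $F$ goes from $0$ to $m(\bV)$.
\end{proof}

At the endpoints, calibration means $\Delta_{ii}(0)=\Sigma_{ii}$ and $\Delta_{ii}(1)=1/(\Sigma^{-1})_{ii}$.

\section*{Appendix C: Concentration and Polynomial Inequalities}

We use the following standard facts.

\emph{Concentration} \citep{ledoux}. Let $Z$ be uniform on the unit sphere of $\mathbb R^d$, or uniform on $SO(d)$, or distributed as $\mathcal N(0,I/d)$ in any dimension and conditioned on a convex set with nonempty interior. If $f$ is $1$-Lipschitz for the Euclidean (Frobenius) distance, then $\Pr(|f(Z)-\E f(Z)|>t)\le2e^{-dt^2/C}$.

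\emph{Sampling without replacement} \citep{hoeffding}. The average of $k$ numbers sampled without replacement from a list in $[0,a]$ exceeds its mean by $t$ with probability at most $e^{-2kt^2/a^2}$.

\emph{Chebyshev approximation} \citep[Section 6.11]{saad}. For every $D\ge1$ there is a polynomial $Q$ of degree at most $D-1$ such that, on $[1,\kappa]$,
\[
|1-xQ(x)|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^D\le2e^{-2D/\sqrt\kappa}.
\]

\emph{Legendre polynomials.} The polynomials $L_l(t)=\sum_{j=0}^l(-1)^{l+j}\binom lj\binom{l+j}jt^j$ are orthogonal on $[0,1]$, with $L_l(1)=1$ and $\int_0^1L_l^2=1/(2l+1)$. The absolute values of their coefficients sum to at most $\sum_j\binom lj2^{l+j}=6^l$. Expanding in this basis and applying the Cauchy--Schwarz inequality gives the endpoint inequality
\[
|P(1)|\le(D+1)\,\|P\|_{L^2[0,1]}
\]
for every scalar or vector polynomial $P$ of degree at most $D$.

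\begin{thebibliography}{99}

\bibitem[Aas et~al.(2021)]{aas}
K.~Aas, M.~Jullum, and A.~L{\o}land. Explaining individual predictions when features are dependent: More accurate approximations to Shapley values. \emph{Artificial Intelligence}, 298, 2021.

\bibitem[Bell et~al.(2023)]{bell}
L.~Bell, N.~Devanathan, and S.~Boyd. Efficient Shapley performance attribution for least-squares regression. arXiv:2310.19245, 2023.

\bibitem[Bhattacharjee et~al.(2025)]{discard}
R.~Bhattacharjee, K.~Frohnapfel, and U.~von Luxburg. How to safely discard features based on aggregate SHAP values. arXiv:2503.23111, 2025.

\bibitem[Broto et~al.(2019)]{broto}
B.~Broto, F.~Bachoc, L.~Clouvel, and J.-M. Martinez. Block-diagonal covariance estimation and application to the Shapley effects in sensitivity analysis. arXiv:1907.12780, 2019.

\bibitem[Covert et~al.(2020)]{sage}
I.~Covert, S.~Lundberg, and S.-I. Lee. Understanding global feature contributions with additive importance measures. In \emph{NeurIPS}, 2020.

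\bibitem[Fan and Lv(2008)]{fanlv}
J.~Fan and J.~Lv. Sure independence screening for ultrahigh dimensional feature space. \emph{Journal of the Royal Statistical Society B}, 70, 2008.

\bibitem[Feenberg(1948)]{feenberg}
E.~Feenberg. A note on perturbation theory. \emph{Physical Review}, 74, 1948.

\bibitem[Fryer et~al.(2021)]{fryer}
D.~Fryer, I.~Str\"umke, and H.~Nguyen. Shapley values for feature selection: The good, the bad, and the axioms. \emph{IEEE Access}, 9, 2021.

\bibitem[Genovese et~al.(2012)]{genovese}
C.~Genovese, J.~Jin, L.~Wasserman, and Z.~Yao. A comparison of the lasso and marginal regression. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Johnson(2000)]{johnson}
J.~W. Johnson. A heuristic method for estimating the relative weight of predictor variables in multiple regression. \emph{Multivariate Behavioral Research}, 35, 2000.

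\bibitem[Ledoux(2001)]{ledoux}
M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[LeJeune et~al.(2020)]{lejeune20}
D.~LeJeune, H.~Javadi, and R.~Baraniuk. The implicit regularization of ordinary least squares ensembles. In \emph{AISTATS}, 2020.

\bibitem[LeJeune et~al.(2024)]{lejeune24}
D.~LeJeune, P.~Patil, H.~Javadi, R.~Baraniuk, and R.~J. Tibshirani. Asymptotics of the sketched pseudoinverse. \emph{SIAM Journal on Mathematics of Data Science}, 6, 2024.

\bibitem[Lindeman et~al.(1980)]{lmg}
R.~Lindeman, P.~Merenda, and R.~Gold. \emph{Introduction to Bivariate and Multivariate Analysis}. Scott, Foresman, 1980.

\bibitem[Lundberg and Lee(2017)]{shap}
S.~Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. In \emph{NeurIPS}, 2017.

\bibitem[Ma and Tourani(2020)]{ma}
S.~Ma and R.~Tourani. Predictive and causal implications of using Shapley value for model interpretation. In \emph{KDD Workshop on Causal Discovery}, 2020.

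\bibitem[Mutn\'y et~al.(2020)]{mutny}
M.~Mutn\'y, M.~Derezi\'nski, and A.~Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. In \emph{AISTATS}, 2020.

\bibitem[Nisan and Szegedy(1994)]{nisan}
N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4, 1994.

\bibitem[Owen and Prieur(2017)]{owenprieur}
A.~B. Owen and C.~Prieur. On Shapley value for measuring importance of dependent inputs. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 5, 2017.

\bibitem[Owen(1972)]{owen}
G.~Owen. Multilinear extensions of games. \emph{Management Science}, 18, 1972.

\bibitem[Saad(2003)]{saad}
Y.~Saad. \emph{Iterative Methods for Sparse Linear Systems}. SIAM, second edition, 2003.

\bibitem[Soven(1967)]{soven}
P.~Soven. Coherent-potential model of substitutional disordered alloys. \emph{Physical Review}, 156, 1967.

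\bibitem[Spirtes et~al.(2000)]{spirtes}
P.~Spirtes, C.~Glymour, and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.

\bibitem[Velick\'y(1969)]{velicky}
B.~Velick\'y. Theory of electronic transport in disordered binary alloys: Coherent-potential approximation. \emph{Physical Review}, 184, 1969.

\bibitem[Verdinelli and Wasserman(2023)]{verdinelli}
I.~Verdinelli and L.~Wasserman. Feature importance: A closer look at Shapley values and LOCO. arXiv:2303.05981, 2023.

\bibitem[Zheng and Raskutti(2026)]{minshap}
C.~Zheng and G.~Raskutti. MinShap: A Shapley-based framework for feature redundancy. arXiv:2604.15107, 2026.

\end{thebibliography}

\end{document}
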